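# Addition of uncertainty sets characterizes Jordan operator algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the first order price of robustness against two interval errors with the sum of their separate prices, over a cone and its dual in any dimension. The worst ratio is 1 for Choquet simplices, the golden ratio for the remaining spaces whose bidual is a Jordan operator algebra, and larger for everything else. In finite dimensions, it is 2 unless the cone is a product of symmetric cones and smooth strictly convex cones.

## 1. Introduction

Consider the problem of minimizing $\langle c,x\rangle$ over a convex cone $Q$, where $x$ has to stay feasible after any error from a set $\epsilon S$ is added to it. The optimal value is $\epsilon\,v_c(S)$ for a number $v_c(S)$, which we call the price of $S$. Pang [15] showed that problems of this type give the derivative of the value of a general robust program at $\epsilon=0$. He proved that
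$$v_c(S_1+S_2)\le v_c(S_1)+v_c(S_2),$$
with equality for nondegenerate linear programs. He then asked about other cones, and found examples with strict inequality.

We ask how far the left side can fall below the right, and what this says about $Q$. Let $S_1=[0,y_1]$ be a one-sided error and $S_2=[-y_2,y_2]$ a two-sided error. Let $\kappa\in[1,2]$ be the worst ratio of the two sides, for programs over $Q$ and over its dual cone. The value 2 means that one of two equally costly errors can come almost free of charge. With $\varphi=(1+\sqrt5)/2$, the answer in finite dimensions is the following.

| Worst ratio | Cone |
|---|---|
| $\kappa=1$ | exactly the simplicial cones |
| $1<\kappa<\varphi$ | none |
| $\kappa=\varphi$ | exactly the other symmetric cones |
| $\varphi<\kappa<2$ | only products of symmetric cones and smooth strictly convex cones |

Our main result, Theorem 6.2, holds for an arbitrary order unit space $X$. It says in particular that $\kappa\le\varphi$ if and only if $X^{**}$ is a JBW-algebra, the Jordan counterpart of a von Neumann algebra.

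The case $\kappa=1$ is a form of the classical description of Choquet simplices by the Riesz property [1]; see also [5]. The loss from treating two-sided errors separately was bounded for semidefinite cones in [6], and was expressed through tensor norms for general cones in [8, 13]. Earlier characterizations of Jordan cones start from much more structure: homogeneity and self-duality [9, 10], projections onto faces and a spectral theory [2, 12], or an order reversing bijection [17, 18]. Here we assume only a numerical inequality, and construct the projections, the automorphisms and the product from it. The last row of the table may be compared with the rigidity theorem of [19], which assumes a cocompact group action, and with the topological classification of cones with modular face lattices in [14].

Section 2 defines $\kappa$ and gives the finite dimensional form of the result. Section 3 translates a bound on $\kappa$ into properties of order intervals. We construct projections onto faces in Section 4 and automorphisms in Section 5. The main result is proved in Section 6. Section 7 contains an example and a stability statement that does not depend on the dimension.

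## 2. Addition of intervals in conic programming

We begin with the spaces involved.

**Definition 2.1.** (Order unit spaces and JB-algebras) A real Banach space $X\neq\{0\}$, ordered by a closed convex cone $Q$, is an *order unit space* if its closed unit ball is $\{x\mid-\mathbf 1\le x\le\mathbf 1\}$ for some $\mathbf 1\in Q$. It is a *JB-algebra* if it has a commutative bilinear product with identity $\mathbf 1$ such that
$$h\circ(h^2\circ y)=h^2\circ(h\circ y)\ \text{ for all }h,y,\qquad 0\le h^2\le\mathbf 1\ \text{ whenever }\|h\|\le1 .$$
A *JBW-algebra* is a JB-algebra that is a dual space.

This agrees with the usual definition by [3, Theorem 1.11]. The self-adjoint part of a unital $C^*$-algebra is an example. In finite dimensions, $Q$ can be any *proper* cone, that is, a closed convex pointed cone with nonempty interior. The cones of finite dimensional JB-algebras are the symmetric cones [10], which include those of linear, second order cone and semidefinite programming.

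**Definition 2.2.** (Price and stacking constant) For $c$ in the dual cone $Q^*\subset X^*$ and a compact set $S\subset X$, the *price* of $S$ is
$$v_c(S):=\inf\{\langle c,\gamma\rangle\mid\gamma+S\subset Q\}.$$
Let $\kappa(Q)$ be the least $k$ such that
$$v_c(S_1)+v_c(S_2)\le k\,v_c(S_1+S_2)\tag{2.1}$$
for all $c\in Q^*$ and all segments $S_1=\operatorname{conv}\{0,y_1\}$ and $S_2=\operatorname{conv}\{-y_2,y_2\}$. Define $\kappa(Q^*)$ in the same way, with $c\in Q$ and $\gamma,y_1,y_2\in X^*$. The *stacking constant* is $\kappa:=\max\{\kappa(Q),\kappa(Q^*)\}$.

Since $S_1+S_2$ contains $S_1$ and $S_2$, we have $1\le\kappa\le2$.

**Remark 2.3.** (Relation to the tangential problem) The tangential problem of [15] has the constraint $\bar A\gamma+S\subset T$, where $T$ is a convex tangent cone with nonempty interior. Let $L$ be the lineality space of $T$, and suppose the problem is nondegenerate, so that $\bar A$ is surjective modulo $L$. Then its value is the price of the image of $S$ for the proper cone $T/L$, with the Lagrange multiplier as $c$.

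The golden ratio already appears for $2\times2$ matrices.

**Example 2.4.** (Semidefinite cone) Let $c=\operatorname{diag}(\alpha^2,\beta^2)$ with $\alpha,\beta>0$. For $0<\eta<1$, let
$$y_1=\begin{pmatrix}\eta-1&0\\0&\eta^{-1}-1\end{pmatrix},\qquad y_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Then $v_c(S_1)=(1-\eta)\alpha^2$ and $v_c(S_2)=2\alpha\beta$. The identity matrix is feasible for $S_1+S_2$, so $v_c(S_1+S_2)\le\alpha^2+\beta^2$. The maximum of $(\alpha^2+2\alpha\beta)/(\alpha^2+\beta^2)$ is $\varphi$.

We state the finite dimensional case of the main result now.

**Corollary 2.5.** (to Theorem 6.2) (Stacking constants of proper cones) *Let $Q\subset\mathbb R^n$ be a proper cone.*

*(a) $\kappa\le\varphi$ if and only if $Q$ is symmetric.*

*(b) $\kappa<\varphi$ if and only if $Q$ is simplicial, and then $\kappa=1$.*

*(c) If $\kappa<2$, then $Q$ is a product of symmetric cones and smooth strictly convex cones.*

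*Proof.* Parts (a) and (b) are Theorem 6.2(a) and (b). If $\varphi<\kappa<2$, then by Theorem 6.2(c) and Lemma 5.4, the cone $Q^*$ has a smooth strictly convex direct summand. Hence so does $Q$. The other summand has stacking constant at most $\kappa$, and (c) follows by induction on $n$. ∎

For instance, $\kappa=2$ for the exponential cone and for every polyhedral cone that is not simplicial.

## 3. Preliminaries in ordered Banach spaces

We order $X^*,X^{**},\dots$ by the dual cones. The even duals are order unit spaces with unit $\mathbf 1$. An *order unit* is an interior point $e$ of the cone, and any order unit can replace $\mathbf 1$ after an equivalent change of norm. Every $\xi$ in the dual of an order unit space can be written as $\xi_+-\xi_-$ with $\xi_\pm\ge0$ and $\|\xi\|=\xi_+(\mathbf 1)+\xi_-(\mathbf 1)$. We refer to [1] for these facts.

From now on $[a,b]$ denotes an order interval, and $I(a):=[-a,a]$.

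**Lemma 3.1.** (Interpolation) *Let $E$ be one of $X,X^*,X^{**},\dots$, and let $l_1,l_2,h_1,h_2\in E^*$. There is a $g\in E^*$ with $l_i\le g\le h_j$ for all $i,j$ if and only if*
$$\langle c_1,l_1\rangle+\langle c_2,l_2\rangle\le\langle a_1,h_1\rangle+\langle a_2,h_2\rangle$$
*for all $a_j,c_i\in E_+$ with $c_1+c_2=a_1+a_2$.*

*Proof.* The quadruples for which $g$ exists form a convex cone. Since $\|g\|$ is bounded in terms of $\|l_1\|$ and $\|h_1\|$, this cone is weak\* closed by the Krein–Šmulian theorem. The weak\* continuous linear inequalities valid on it are exactly those displayed. ∎

**Definition 3.2.** (Interval conditions) Let $k\ge1$ and $\theta:=k-1$. We consider two conditions on an ordered space.

- $(\mathrm I_k)$: $I(a+b)\subset I(a)+I(\theta a+kb)$ for all $a,b\ge0$.
- $(\mathrm{II}_k)$: If $y\in I(g_0)\cap I(g_1)$, then $y\in I(g)$ for some $g$ with $g\le g_0+\theta g_1$ and $g\le kg_1$.

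Both become weaker as $k$ grows. For $k=1$ they are forms of the Riesz decomposition and interpolation properties. They are linked to prices by the inequality
$$\langle z,y\rangle\le\langle a,g_0\rangle+\langle\theta a+kb,g_1\rangle,\tag{3.1}$$
where $a,b\ge0$ and $z\in I(a+b)$ lie in one space of a dual pair, and $y\in I(g_0)\cap I(g_1)$ lies in the other.

**Proposition 3.3.** (Prices and intervals)

*(a) If $E$ satisfies one of $(\mathrm I_k)$ and $(\mathrm{II}_k)$, then $E^*$ satisfies the other.*

*(b) $\kappa(Q)\le k$ if and only if $X^{**}$ satisfies $(\mathrm{II}_k)$.*

*(c) $\kappa(Q^*)\le k$ if and only if $X^{**}$ satisfies $(\mathrm I_k)$, if and only if (3.1) holds with $a,b,z\in X$ and $y,g_0,g_1\in X^*$.*

*Proof.* We have $\langle z,y\rangle\le\langle c,g\rangle$ whenever $z\in I(c)$ and $y\in I(g)$. So (3.1) follows from $(\mathrm I_k)$ in the space containing $z$, and also from $(\mathrm{II}_k)$ in the space containing $y$.

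Suppose (3.1) holds with $z\in E$ and $y\in E^*$. Then Lemma 3.1, with lower bounds $\pm y$ and upper bounds $g_0+\theta g_1$ and $kg_1$, gives $(\mathrm{II}_k)$ in $E^*$.

Suppose instead that it holds with $z\in E^*$ and $y\in E$, and put $c'=\theta a+kb$. For $(\mathrm I_k)$ we need an element above $-a$ and $z-c'$, and below $a$ and $z+c'$. The condition in Lemma 3.1 is (3.1) with $g_0=a_1+c_1$, $g_1=a_2+c_2$ and $y=c_2-a_2=a_1-c_1$. This proves (a).

Next, (2.1) implies (3.1). Take $c=a+b$, $y_1=g_0-g_1$ and $y_2=y$. Then
$$v_c(S_1)\ge\langle a,g_1-g_0\rangle,\qquad v_c(S_2)\ge\langle z,y\rangle,\qquad v_c(S_1+S_2)\le\langle c,g_1\rangle .$$

Conversely, $v_c(S_i)$ is sublinear in $y_i$. By the Hahn–Banach theorem, the dual of the space containing the $y_i$ has elements $a\in[0,c]$ and $z\in I(c)$ with $v_c(S_1)=-\langle a,y_1\rangle$ and $v_c(S_2)=\langle z,y_2\rangle$. If $\gamma$ is feasible for $S_1+S_2$, then (3.1) with $b=c-a$, $y=y_2$, $g_1=\gamma$ and $g_0=\gamma+y_1$ gives $v_c(S_1)+v_c(S_2)\le k\langle c,\gamma\rangle$. Together these implications prove (b) and (c). ∎

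## 4. Complementary faces

In this section we show that any bound $\kappa<2$ produces positive projections onto faces. Fix $1<k<2$, so that $0<\theta<1$.

**Definition 4.1.** (Admissible spaces) An order unit space $E$ is *admissible* if it satisfies $(\mathrm I_k)$ and $(\mathrm{II}_k)$, and has a weaker Hausdorff locally convex topology $\tau$ in which $E_+$ is closed and order intervals are compact. A face $F$ of $E_+$ is *closed* if it meets each order interval in a $\tau$-closed set. Its *tangent space* is
$$T(F):=\{u\mid\text{for each }\epsilon>0\text{ there is a }g\in F\text{ with }\pm u\le\epsilon e+g\},$$
where $e$ is any order unit.

A positive linear map that vanishes on $F$ also vanishes on $T(F)$. We use this often.

If $\kappa\le k$, then $X^{**}$ and its bidual are admissible in their weak\* topologies, by Proposition 3.3. If $c$ is a nonzero positive element of $X^{***}$ or of an admissible space, then $E_c:=\operatorname{span}I(c)$ is admissible with unit $c$. Its cone is the face generated by $c$.

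Let $E$ be admissible. The first lemma amplifies $(\mathrm{II}_k)$ by the familiar device of a majority vote.

**Lemma 4.2.** (Common upper bounds) *For each $\eta>0$ there is an $N$, depending only on $\eta$ and $k$, with the following property. If $d,d'\in[0,h]$, then there is a $q$ with*
$$d,d'\le q\le(1+\eta)h\qquad\text{and}\qquad q\le N(d+d').$$

*Proof.* For $\lambda\in(\frac12,1)$, write $\mu=1-\lambda$. Call $\lambda$ *good* if the lemma holds when the lower bounds $d,d'$ are replaced by $\lambda d+\mu d'$ and $\mu d+\lambda d'$. Denote the resulting $q$ by $d*d'$.

Let $w=(d+d')/2$ and $y=(d-d')/2$, so that $y\in I(h-w)\cap I(w)$. Apply $(\mathrm{II}_k)$ $n$ times, keeping $g_0=h-w$ and starting from $g_1=w$. We obtain $g\ge\pm y$ with
$$g\le(1-\theta)^{-1}(h-w)+\theta^nw,\qquad g\le k^nw .$$
Then $q=w+(1-\theta)g$ satisfies $w\pm(1-\theta)y\le q\le(1+\theta^n)h$ and $q\le(1+k^n)w$. So $1-\theta/2$ is good.

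Suppose $\lambda$ is good. Put $d_0=d*d'$ and $q=(d*d_0)*(d'*d_0)$. Then $q\le(1+\eta)^3h$, and $q$ is at most a fixed multiple of $d+d'$. Moreover,
$$q\ge\lambda(\lambda d+\mu d_0)+\mu(\mu d'+\lambda d_0)\ge\lambda'd+(1-\lambda')d',\qquad\lambda':=3\lambda^2-2\lambda^3,$$
and the same holds with $d$ and $d'$ exchanged. So $\lambda'$ is good. Iterating gives good values $\lambda$ arbitrarily close to 1, and $(d*d')/\lambda$ dominates both $d$ and $d'$. ∎

Part (a) below is an abstract form of the shorted operator [4].

**Proposition 4.3.** (Projections onto faces) *Let $F$ be a closed face and $Z=F-F$.*

*(a) For each $h\ge0$, the set $\{w\in Z\mid w\le h\}$ has a greatest element.*

*(b) Let $p$ be this element for an order unit $e$. Let $F'$ be the face generated by $p':=e-p$, and $Z'=F'-F'$. Then*
$$E=Z\oplus T(F')=Z'\oplus T(F).$$
*The corresponding projections $P$ onto $Z$ and $P'$ onto $Z'$ are positive, and $\tau$-continuous on order intervals.*

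*(c) The face $F'$ is closed, and the same construction applied to it gives back $p'$ and $F$. Moreover, $E_+\cap T(F)=F$.*

*Proof.* **Part (a):** By Lemma 4.2 and compactness, $F\cap[0,h]$ is directed upward. Being compact, it has a greatest element $p$. Let $w\in Z$ with $w\le h$, and choose $g\in F$ with $w+g\ge0$. Then $w+g$ and $p+g$ have an upper bound $q$ in $F\cap[0,h+g]$. Since $p\le q-g\le h$, we get $q-g=p$, and so $w\le p$.

**Part (b):** Let $u_0\in I(e)$. By $(\mathrm I_k)$, we can write successively
$$u_n=w_n+u_{n+1},\qquad w_n\in\theta^nI(p),\quad u_n\in I(\theta^np+k^np').$$
The sum $w=\sum w_n$ lies in $(1-\theta)^{-1}I(p)$, and $u_0-w$ lies in the compact set
$$\bigcap_n I\big(2(1-\theta)^{-1}\theta^np+k^np'\big)\subset T(F').\tag{4.1}$$
Thus $E=Z+T(F')$.

Suppose $w+u\ge0$ with $w\in Z$ and $u\in T(F')$. For each $\epsilon>0$ there is a $t>0$ with $-w\le\epsilon p+tp'$. Then $p-(w+\epsilon p)/t\le e$, and (a) gives $w+\epsilon p\ge0$. Hence $w\ge0$. So the sum is direct and $P$ is positive. Both components of $u_0$ range over compact subsets of $Z$ and $T(F')$, so $P$ is $\tau$-continuous on $I(e)$. The claims about $P'$ follow from (c).

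**Part (c):** The set $E_+\cap\ker P$ is a closed face. Its greatest element $q$ below $e$ satisfies $0\le q-p'\le p$, so $q-p'=P(q-p')=0$. This face is therefore $F'$. Since $p$ generates $F$, we can exchange the roles of $F$ and $F'$. ∎

We call $F$ and $F'$ *complementary*, and we call $p$ a *component* of $e$. The maps $P$ and $P'$ depend only on the pair $(F,F')$. The same pair arises from any order unit $a+a'$ in which $a$ generates $F$ and $a'$ generates $F'$.

**Lemma 4.4.** (Two properties of the projections)

*(a) There is a constant $C$ such that $h\le C(Ph+P'h)$ for all $h\ge0$.*

*(b) If $d$ spans an extreme ray of $E_+$, then $Pd$ is zero or spans an extreme ray.*

*Proof.* **Part (a):** Use the norm given by $e$. Let $0\le h\le e$ and $Ph+P'h\le\epsilon e$. Apply Lemma 4.2 to $h,p'\in[0,e]$ with $\eta\le1$, and put $r=q-p'$. Then
$$0\le r\le2p+\eta p',\qquad\|Pr\|\le N\epsilon .$$
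Applying $(\mathrm I_k)$ $n$ times gives $r=w+u$ with $w\in Z$ and $\|u\|\le2\theta^n+k^n\eta$. Since $r=Pr+u-Pu$,
$$\|r\|\le N\epsilon+4\theta^n+2k^n\eta .$$
Choose $n$, then $\eta$, then $\epsilon$, all depending only on $k$, to make this at most $\frac14$. Then $h\le p'+\frac14e$. By symmetry $h\le p+\frac14e$, so $\|h\|\le\frac34$.

By scaling, $\|h\|\le\epsilon^{-1}\|Ph+P'h\|$ for all $h\ge0$. Apply this with the order unit $Ph+P'h+\delta e$, and let $\delta\searrow0$.

**Part (b):** Let $0\le w\le Pd$, so that $w=Pw$. Put $a=d+\epsilon e$. Since $Pd-d\in T(F')$, we have $w\in I(a+tp')$ for some $t$. Applying $(\mathrm I_k)$ $n$ times and then $P$ gives
$$w\in(1-\theta)^{-1}P(I(a))+\theta^nI(Pa).$$
Let $n\to\infty$ and $\epsilon\searrow0$. By compactness, $w\in(1-\theta)^{-1}P(I(d))\subset\mathbb R\,Pd$. ∎

## 5. Dilations

We now ask when a complementary pair gives automorphisms of the cone.

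**Definition 5.1.** (Round pairs) For a complementary pair, let $U=T(F)\cap T(F')$, so that $E=Z\oplus U\oplus Z'$. The pair is *round* if the *dilation*
$$D_t:=t^2P+t(\mathrm{id}-P-P')+P'$$
is positive for every $t\in\mathbb R$.

Replacing $t$ by $1/t$ shows that the order of $F$ and $F'$ does not matter. The golden ratio enters because $\theta k=1$ exactly when $k=\varphi$.

**Proposition 5.2.** (The golden ratio forces roundness) *In an admissible space satisfying $(\mathrm I_\varphi)$, every complementary pair is round.*

*Proof.* For $u\in U$, we have $p+u+\nu p'\ge0$ for large $\nu$. By Proposition 4.3(a), there is a least $\Psi(u)\in Z'$ with $p+u+\Psi(u)\ge0$. The map $\Psi$ is convex, takes values in $F'$, and vanishes at 0.

Fix $u$, and let $m=\frac12(\Psi(u)+\Psi(-u))$. Then $u\in I(p+m)+Z'$. For $m'\in F'$ and $b\ge0$, condition $(\mathrm I_\varphi)$ gives
$$I(p+t^2m)\subset Z+\varphi^{-1}I\big(p+(\varphi t)^2m\big),\tag{5.1}$$
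$$I(b+t^2m')\subset Z'+\varphi\,I\big(b+(t/\varphi)^2m'\big).\tag{5.2}$$
Iterating (5.1), we find for each $t=\varphi^n$, $n\geq0$, an element $\sigma_t\in Z$ with
$$tu+\sigma_t\in I(p+t^2m)+Z'.$$
Applying $P$ shows that $\sigma_t\in I(p)$.

Now let $u'\in U$, $b=p+u'+\Psi(u')$, $\eta>0$ and $m'=m+\eta p'$. Since $b-p\in T(F')$, we have $p+t^2m\le(1+\eta)(b+t^2m')$ for large $t$. Fix $r=\varphi^j$ with $j\in\mathbb Z$. Using (5.2) to come down from $t$ to $r$, we get
$$\frac{r(u+\sigma_t/t)}{1+\eta}\in I(b+r^2m')+Z'.$$
Let $t\to\infty$ and $\eta\searrow0$. By compactness, $ru+w\in I(b+r^2m)$ for some $w\in Z'$. Hence $\Psi(u'\pm ru)\le\Psi(u')+r^2m\pm w$, and
$$\Psi(u'+ru)+\Psi(u'-ru)-2\Psi(u')\le2r^2m .$$

For a positive functional $\xi$, the continuous function $\chi(t)=\xi(t^2m-\Psi(tu))$ therefore has nonnegative second differences at every point, for arbitrarily small steps. So $\chi$ is convex. Since $\chi(0)=0$ and $\chi(t)\le t^2\xi(m)$, it follows that $\chi\ge0$.

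Thus $\Psi(tu)\le t^2m$. Taking $t=\pm1$ gives $m=\Psi(u)$. Consequently, if $w\in Z'$ and $p+u+w\ge0$, then $p+tu+t^2w\ge0$. For a general $h\ge0$, apply this to $h+\epsilon p$ with the order unit $Ph+\epsilon p+p'$, and let $\epsilon\searrow0$. ∎

The next lemma goes in the opposite direction.

**Lemma 5.3.** (Roundness gives the golden ratio) *Let $P,P'$ be positive projections on an order unit space, with $PP'=P'P=0$ and $Pe+P'e=e$. Suppose every $D_t$ is positive, and let $p=Pe$. Then*
$$z-\varphi^{-1}Pz\in I(\varphi e-p)\qquad\text{for all }z\in I(e).$$
*In particular, $I(e)\subset I(p)+I(\varphi e-p)$.*

*Proof.* Write $z=Pz+u+P'z$. The element $\varphi^{-1}(Pz+P'z)+u$ lies in $I(e)$, because it is a convex combination of $z$ and $-D_{-1}z$. Apply $\varphi D_{1/\varphi}$ to it, and use $\varphi^{-2}=1-\varphi^{-1}$. ∎

When order intervals are compact, the set of $a\in[0,e]$ such that
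$$I(e)\subset I(a)+I(\varphi e-a)\tag{5.3}$$
is convex and closed. Note that (5.3) is $(\mathrm I_\varphi)$ for $b=e-a$.

In the rest of this section we obtain roundness without any sharp constant. An *extreme vector* is a generator of an extreme ray. The face $H(x,x')$ generated by two nonproportional extreme vectors is called a *line*.

**Lemma 5.4.** (Lines) *Let $H=H(x,x')$ be a line in an admissible space $E$.*

*(a) The rays of $x$ and $x'$ are complementary in $E_{x+x'}$, so $E_{x+x'}=\mathbb Rx\oplus U\oplus\mathbb Rx'$.*

*(b) For $u\in U$, let $\psi(u)$ be the least number with $d_u:=x+u+\psi(u)x'\ge0$. The boundary of $H$ in $E_{x+x'}$ consists of the rays of $x'$ and of the $d_u$. All of them are extreme, and any two generate $H$.*

*(c) $H$ is a closed face of $E_+$.*

*Proof.* If $tx\le x+x'$, then $t\le1$ because $x'$ is extreme. This gives (a).

Let $d\in H\setminus\mathbb R_+x'$. Then $d\in\alpha x+T(\mathbb R_+x')$ with $\alpha>0$, so $d+x'$ generates $H$. Exchanging one generator at a time, we see that any two extreme rays generate $H$. For the order unit $d_u+x'$, the complement of $\mathbb R_+x'$ is the face generated by $d_u$. Since $T(\mathbb R_+x')$ has codimension one, that face is a ray. This proves (b).

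By Proposition 4.3, some positive projection on $E$ kills $x'$ but not $x$. So the coefficient of $x$ is bounded on $H\cap[0,e]$, and likewise for $x'$. By Lemma 4.4(a), $H\cap[0,e]=[0,e]\cap[0,t(x+x')]$ for some $t$, which proves (c). ∎

Thus a line is strictly convex. It is also smooth, since the tangent space at each boundary ray is a hyperplane. We say that $(x,x')$ is round if the pair of rays is round in $E_{x+x'}$. This means that $\psi(tu)=t^2\psi(u)$ for all $t$ and $u$, which is always the case in a second order cone.

**Lemma 5.5.** (Three extreme rays) *Let $x_1,x_2,x_3$ be extreme vectors, no two proportional, with $x_3\notin H(x_1,x_2)$ and $\dim H(x_1,x_3)\ge3$. Then $(x_1,x_2)$ is round.*

*Proof.* We use perspectivities, as in projective geometry. Write $H_{ij}$ for the three lines and $U_{ij}$ for the spaces in Lemma 5.4(a). We have $U_{13}\ne\{0\}$, and may assume $U_{12}\ne\{0\}$. Work in $E_{x_1+x_2+x_3}$, whose cone is not a line by Lemma 5.4(b).

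Suppose $y,y'$ are extreme and $x_i+y+y'$ is an order unit. Then $x_i\notin H(y,y')$, so $\mathbb R_+x_i$ and $H(y,y')$ are complementary. In particular, there is a positive projection $R_i$ with kernel $T(\mathbb R_+x_i)$ onto the span of the line through the other two $x_j$. It maps each such $H(y,y')$ isomorphically onto that line.

Take nonzero $u\in U_{12}$ and $w\in U_{13}$, with extreme vectors
$$d_u=x_1+u+\psi(u)x_2,\qquad d_w=x_1+w+\chi(w)x_3 .$$
Define linear isomorphisms of cones by
$$\Pi_u=R_1\big(R_2|_{H(d_u,x_3)}\big)^{-1}:H_{13}\to H_{23},\qquad\Pi'_w=R_1\big(R_3|_{H(d_w,x_2)}\big)^{-1}:H_{12}\to H_{23}.$$
The map $\Pi_u$ fixes $x_3$ and sends $x_1$ to $\psi(u)x_2$. The map $\Pi'_w$ fixes $x_2$ and sends $x_1$ to $\chi(w)x_3$. They therefore map $U_{13}$ and $U_{12}$, respectively, onto $U_{23}$.

Let $d\in H(d_u,x_3)$ satisfy $R_2d=d_w$. Then $d-d_w\in T(\mathbb R_+x_2)$, so $d\in H(d_w,x_2)$ by Lemma 5.4(c) and Proposition 4.3(c). Write $d=\alpha d_u+l$ with $l\in T(\mathbb R_+x_3)$. Applying $R_3R_2$ gives $x_1=\alpha x_1$, so $R_3d=d_u$. Hence $\Pi_ud_w=R_1d=\Pi'_wd_u$, and comparing components gives
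$$\Pi_uw=\Pi'_wu .$$

The right side is linear in $u$. So for $t\ne0$, the automorphism $\Pi_u^{-1}\Pi_{tu}$ of $H_{13}$ acts on $\mathbb Rx_1$, $U_{13}$ and $\mathbb Rx_3$ by the scalars $(\omega,t,1)$, where $\omega=\psi(tu)/\psi(u)$.

A nonzero element of $U_{23}$ gives, in the same way, an isomorphism $\Pi'':H_{12}\to H_{13}$ that fixes $x_1$ and sends the ray of $x_2$ to that of $x_3$. Then $\Pi''(\Pi'_w)^{-1}\Pi_u$ is an automorphism of $H_{13}$ that exchanges the rays of $x_1$ and $x_3$. By conjugation, $(1,t,\omega)$ is an automorphism, and therefore so is $(1,t^2/\omega,1)$. The latter fixes the order unit $x_1+x_3$, so it is an isometry. Thus $\omega=t^2$. ∎

**Proposition 5.6.** (Other lines split off) *Suppose $\kappa<2$, and let $K$ be the positive cone of $X^{***}$. If a pair $(x_1,x_2)$ of nonproportional extreme vectors of $K$ is not round, then $H=H(x_1,x_2)$ is a direct summand of $K$.*

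*Proof.* Work in $E_c$ for any $c\ge x_1+x_2$. Let $F'$ be a complement of $H$, with projections $P$ and $P'$. Take any order unit $\tilde e$. Let $\tilde H$ be the complement of $F'$ for $\tilde e$, with projection $\tilde P$. Both $P$ and $\tilde P$ have kernel $T(F')$.

Let $x\in\{x_1,x_2\}$ and $d=\tilde Px$. Then $Pd=x$, and $d$ is extreme by Lemma 4.4(b). Suppose $x':=P'd\ne0$. By Lemma 4.4, $x'$ is an extreme vector outside $H$, and $d$ spans a third extreme ray of $H(x,x')$. This contradicts Lemma 5.5. So $P'd=0$, which gives $d\in H$ and $d=x$.

Hence $H\subset\tilde H$, and equality holds because both spans are complements of $T(F')$. Every order unit therefore lies in $H+F'$, so $P+P'=\mathrm{id}$. It follows that $F'=H'\cap E_c$, where
$$H':=\{\xi\in K\mid[0,\xi]\cap H=\{0\}\}.$$
As $c$ was arbitrary, $K=H\oplus H'$. ∎

## 6. Main result: The stacking constant determines the algebra

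We need one more lemma, which supplies enough components.

**Lemma 6.1.** (Density of components) *Suppose $\kappa<2$, and let $e\in X$ be an order unit. The convex hull of the components of $e$ in $X^{**}$ is weak\* dense in $[0,e]$.*

*Proof.* Use the norm given by $e$. Let $\xi=\xi_+-\xi_-\in X^*$ with $\|\xi\|=\xi_+(e)+\xi_-(e)$. Since $\xi$ attains its norm on $X^{**}$, there is a $g\in[0,e]$ with $\xi_-(g)=0$ and $\xi_+(g)=\xi_+(e)$. The component $p$ given by the closed face $\{h\ge0\mid\xi_-(h)=0\}$ dominates $g$. So $p$ maximizes $\xi$ on $[0,e]$, and the lemma follows by separation. ∎

**Theorem 6.2.** (Classification by the stacking constant) *Let $X$ be an order unit space with stacking constant $\kappa$.*

*(a) $\kappa\le\varphi$ if and only if $X^{**}$, with its given order and unit, is a JBW-algebra.*

*(b) $\kappa<\varphi$ if and only if $X^{**}$ is a vector lattice, and then $\kappa=1$.*

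*(c) If $\varphi<\kappa<2$, then the cone of positive functionals on $X^{**}$ has a direct summand that is a line but not a second order cone.*

*Proof.* Write $A=X^{**}$. In Steps 1 to 4 we assume only that $\kappa<2$ and $\kappa(Q^*)\le\varphi$, and we construct the Jordan product. The remaining steps deduce the theorem.

By Propositions 3.3 and 5.2, all complementary pairs in $A$ and in $A^{**}$ are round. Their projections are weak\* continuous by the Krein–Šmulian theorem. Unless stated otherwise, components are components of $\mathbf 1$.

**Step 1: A product on the span $A_0$ of the components.**

This step follows the method of [9, 12]. A bounded operator $\delta$ is an *order derivation* if $\exp(t\delta)$ is positive for all real $t$. By the Trotter formulas, order derivations form a Lie algebra. Differentiating at $t=0$ shows that
$$g\ge0,\quad\xi\ge0,\quad\xi(g)=0\quad\Longrightarrow\quad\xi(\delta g)=0.\tag{6.1}$$

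For a component $p$, let $M_p=\frac12(\mathrm{id}+P-P')$. Then $M_p\mathbf 1=p$ and $\exp(2tM_p)=D_{\exp t}$, so $M_p$ is an order derivation.

Let $q$ be another component, with projections $R$ and $R'$. Put $\sigma=P-P'$, $\rho=R-R'$ and $y=[\sigma,\rho]\mathbf 1$. By (6.1),
$$Py=2P\rho p'=0,\qquad P'y=-2P'\rho p=0 .$$
In the same way $Ry=R'y=0$. So $\exp(t[\sigma,\rho])\mathbf 1=\mathbf 1+ty$ is positive for all $t$, and $y=0$. This says that $M_pq=M_qp$.

By Lemma 6.1, the set $B:=\operatorname{conv}\{2p-\mathbf 1\mid p\text{ is a component}\}$ is weak\* dense in the unit ball. It follows that $p\mapsto M_p$ extends to a well defined linear map on $A_0$, and that $h\circ g:=M_hg$ is commutative on $A_0$. Since $\|P-P'\|\le1$, we have $\|M_g\|\le1$ for $g\in B$.

A weak\* continuous order automorphism that fixes $\mathbf 1$ permutes the components and respects the product. Applying this to $D_{-1}$ shows that the $U$-part $u=\frac12(h-D_{-1}h)$ of any $h\in A_0$ lies in $A_0$. For such $u$,
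$$[M_u,M_p]\mathbf 1=0,\qquad[M_u,M_p]p=\tfrac14u.\tag{6.2}$$

**Step 2: $h\circ h\ge0$ for $h\in A_0$.**

Step 1 also applies to $A^{**}$, and we check that its product extends that of $A_0$. Let $p$ be a component in $A$. On the closed face $\{g\in A^{**}_+\mid P'^{**}g=0\}$, positivity of all the $D_t^{**}$ forces $g=P^{**}g$. So $p$ is the component of this face. Its projection is $P^{**}$, since $P^{**}$ is positive, fixes the face and kills $p'$. The same holds for $p'$.

It suffices to show that $x(h\circ h)\ge0$ for each extreme $x\in A^*_+$ with $x(\mathbf 1)=1$. Let $q'$ be the component of the face $G=\{g\in A^{**}_+\mid x(g)=0\}$. Let $q=\mathbf 1-q'$, and let $R,R'$ be the projections for $q,q'$. We claim that
$$Rg=x(g)\,q\qquad\text{for all }g\in A^{**}.\tag{6.3}$$

Let $\xi\in A^*_+$. The functional $\zeta=\xi\circ R\in A_+^*$ vanishes on $G$. By the Hahn–Banach theorem, $-\zeta$ lies in the norm closure of $A^*_+-\mathbb R_+x$. So $\zeta\le t_nx+r_n$ with $r_n\ge0$ and $\|r_n\|\le4^{-n}$. In the space $E_c$ with $c=x+\zeta+\sum2^nr_n$, we then have $\zeta\in T(\mathbb R_+x)$. By Proposition 4.3(c), $\zeta$ is a multiple of $x$, which proves (6.3).

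Write $h=x(h)q+u+R'h$. All three terms lie in the span of the components of $A^{**}$. By (6.1), $x$ vanishes on products with $R'h$. Since $x\circ M_q=x$ and $x(u)=0$,
$$x(h\circ h)=x(h)^2+x(u\circ u).$$
Let $\delta=[M_u,M_q]$. By (6.2), the function $t\mapsto x(\exp(t\delta)q)$ is at most 1, with equality at $t=0$. Therefore
$$0\ge x(\delta^2q)=\tfrac14x(\delta u)=-\tfrac18x(u\circ u).$$

**Step 3: Extending the product to $A$.**

Let $\xi\in X^*$ be positive with $\xi(\mathbf 1)=1$, and put $\Lambda h=\xi\circ M_h\in X^*$ for $h\in A_0$. By Step 2 and the Cauchy–Schwarz inequality,
$$\|\Lambda h\|=\sup_{g\in B}\xi(h\circ g)\le\xi(h\circ h)^{1/2}.$$
So $\Lambda$ factors through a Hilbert space in which $B$ is bounded, and $\Lambda(B)$ lies in a weakly compact set. On that set, the weak topology is the topology of pointwise convergence on $A_0$.

For $g\in A_0$, the expression $\langle\Lambda h,g\rangle=\xi(M_gh)$ is weak\* continuous in $h$. Hence $\Lambda$ extends to a linear map $A\to X^*$ that is weak\*-to-weak continuous on the unit ball.

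The form $\langle\Lambda h,g\rangle$ is the unique separately weak\* continuous extension of $\xi(h\circ g)$. It is therefore symmetric, of norm at most 1, and affine in $\xi$. This defines a separately weak\* continuous commutative product on $A$, with identity $\mathbf 1$ and $\|h\circ g\|\le\|h\|\|g\|$.

By Mazur's theorem, each $h$ in the unit ball is a weak\* limit of elements $h_\alpha\in B$ with $\Lambda h_\alpha\to\Lambda h$ in norm. So $\xi(h^2)=\lim\xi(h_\alpha^2)\ge0$, and squares are positive. Since $\xi(h)^2\le\xi(h^2)$, the equation $h^2=0$ implies $h=0$.

**Step 4: The Jordan identity.**

For $h,g\in A_0$, the order automorphisms $\exp(t[M_h,M_g])$ are weak\* continuous and fix $\mathbf 1$, so they respect the product. Thus $[M_h,M_g]$ is a derivation of the algebra. By separate continuity this holds for all $h,g\in A$. Semiprime algebras with this property are known to be Jordan [11], and we give a short argument for our case.

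Applying $[M_h,M_y]$ to $h^2$ gives $M_{h^3}=3M_hM_{h^2}-2M_h^3$. With this identity, the derivative of $h\circ h^3-h^2\circ h^2$ in the direction $y$ is $4[M_h,M_{h^2}]y$. So there is a symmetric 4-linear map $J$ with
$$J(h,h,h,y)=[M_h,M_{h^2}]y .$$
By polarization and symmetry, $J$ is a derivation in each argument. We have to show that $J=0$.

Fix $h_1,h_2\in A$ and a component $p$, and let $\delta=J(h_1,h_2,p,\cdot)$. Since $p\circ p=p$, we have $\delta y=2p\circ\delta y$ for every $y$, so $\delta$ takes values in $U$. Put $w=\delta p$. Applying $\delta$ to $p\circ w=\frac12w$ gives $w^2=0$. Hence
$$J(h_1,h_2,p,p)=0\qquad\text{for every component }p.\tag{6.4}$$

So $\delta$ commutes with $M_p$, and therefore vanishes on $Z\oplus Z'$. For $u\in U\cap A_0$, differentiate (6.4) along the curve of components $\exp(t[M_u,M_p])p$. By (6.2), this gives $\delta u=0$. Thus $J(h_1,h_2,\cdot,\cdot)$ vanishes on $A_0\times A_0$, and $J=0$ by separate continuity. So $A$ is a JBW-algebra.

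**Step 5: The converse in (a).**

Let $A$ be a JBW-algebra. We use the following facts from [3, Chapters 1 and 2].

- The order automorphisms act transitively on the order units.
- The Peirce projections $P,P'$ of an idempotent $p$ satisfy the hypotheses of Lemma 5.3, because $D_t$ is the quadratic representation of $tp+p'$.
- Every element has spectral idempotents. In particular, the convex hull of the idempotents is dense in $[0,\mathbf 1]$.

By transitivity and weak\* compactness, it is enough to verify $(\mathrm I_\varphi)$ when $a+b=\mathbf 1$, and $(\mathrm{II}_\varphi)$ when $g_1=\mathbf 1$. The first follows from Lemma 5.3 and the remark on (5.3).

For the second, let $p$ be the spectral idempotent of $g_0$ for the real interval $[0,1]$, and put
$$g=Pg_0+\varphi\mathbf 1-p .$$
We have $Py\in I(Pg_0)$, so $y\in I(g)$ by Lemma 5.3. From $Pg_0\le p$ we get $g\le\varphi\mathbf 1$. From $Pg_0+p'\le g_0$ we get $g\le g_0+(\varphi-1)\mathbf 1$. Proposition 3.3 now gives $\kappa\le\varphi$.

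**Step 6: Part (b).**

Suppose $\kappa\le k$ with $1<k<\varphi$, so that $\theta k<1$. Let $p$ be a component and $u\in U$ with $\|u\|\le1$. By $(\mathrm I_k)$, $u$ is the $U$-part of an element of $I(\theta p+kp')$. The positive map $k^{-1}D_{\sqrt{k/\theta}}$ sends this interval into the unit ball, and divides $U$-parts by $\sqrt{\theta k}$. Since $\frac12(\mathrm{id}-D_{-1})$ is a contraction, $\|u\|\le\sqrt{\theta k}$. So $U=\{0\}$.

Every derivation maps $p$ into $U$, and so kills every component. Hence all $[M_h,M_g]$ vanish and $A$ is associative. An associative unital JB-algebra is a space of continuous functions [3, Chapter 1], which is a lattice. Conversely, a vector lattice satisfies $(\mathrm I_1)$ and $(\mathrm{II}_1)$, so $\kappa=1$.

**Step 7: Part (c).**

Suppose $\kappa<2$ and there is no summand as in (c). By Proposition 5.6, every pair of nonproportional extreme vectors of $A^*_+$ is round. We show that every complementary pair in $A$ is round. It suffices to show that $D_t^*d\ge0$ for each extreme $d\in A^*_+$.

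Let $x=P^*d$ and $x'=P'^*d$. If one of them is zero, then $d$ equals the other and we are done. Otherwise $d\in E_{x+x'}$ by Lemma 4.4(a). In that space, the closed face $\{\xi\ge0\mid\xi(p')=0\}$ has component $x$. The positive map $P^*$ fixes this face and kills $x'$, and symmetrically for $P'^*$. So $P^*$ and $P'^*$ restrict to the projections of Proposition 4.3. By Lemma 4.4(b), $x$ and $x'$ are extreme. As $(x,x')$ is round, $D_t^*d\ge0$.

By Lemmas 5.3 and 6.1, the inclusion (5.3) holds in $A$ for every order unit $e\in X$ and every $a\in[0,e]$. This gives (3.1) with $k=\varphi$ for $a,b,z\in X$, first when $a+b$ is an order unit and then by continuity. So $\kappa(Q^*)\le\varphi$ by Proposition 3.3(c), and Steps 1 to 5 give $\kappa\le\varphi$. ∎

**Remark 6.3.** (On the form of the theorem) The bidual cannot be replaced by $X$. The continuous affine functions on any Choquet simplex have $\kappa=1$, but they form a JB-algebra only when the extreme boundary is closed. Our proof uses (2.1) for both $Q$ and $Q^*$, and we do not know whether one of the two suffices.

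## 7. Further properties of the stacking constant

The exceptional summands in Theorem 6.2(c) do occur.

**Example 7.1.** (Positively curved cones) Let $Q\subset\mathbb R^n$ be the cone over a convex body that has a $\mathcal C^2$ boundary of positive curvature and is not an ellipsoid. Then $\kappa>\varphi$ by Corollary 2.5. We show that $\kappa<2$. As $Q^*$ is of the same kind, it suffices to verify $(\mathrm I_k)$ in $X$ for some $k<2$.

Suppose not. Then there are $k_j\nearrow2$, order units $e_j$, and elements $a_j\in[0,e_j]$ and $z_j\in I(e_j)$ with
$$z_j\notin I(a_j)+I(k_je_j-a_j).$$
By Benzécri's compactness theorem [7], after linear changes of coordinates a subsequence of $(Q,e_j,a_j,z_j)$ converges to some $(\hat Q,e,a,z)$ with $e$ interior. Because of the curvature assumption, $\hat Q$ is a copy of $Q$ or a second order cone, so it is strictly convex.

If $a=e$, then $z_j=\frac12z_j+\frac12z_j$ is a forbidden decomposition for large $j$. Otherwise let $b=e-a\ne0$. By strict convexity, there is a small $t$ such that both vectors $(e\pm z)+b\mp ta$ are interior. Indeed, $t=0$ works unless $b$ is a boundary vector and one of $e\pm z$ lies on its ray, and in that case we choose the sign of $t$ that adds $a$ to this vector. Then $z_j=ta_j+(z_j-ta_j)$ is a forbidden decomposition for large $j$.

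Since Theorem 6.2 holds in infinite dimensions, it gives finite dimensional estimates that are uniform in the dimension. The next result shows that a bound for two errors controls any number of errors, by a root-sum-square rule.

**Proposition 7.2.** (Dimension free stability) *For all $m\ge2$ and $\epsilon>0$ there is a $\delta>0$ with the following property. If a proper cone of any dimension has $\kappa\le\varphi+\delta$, then*
$$\sum_{i=1}^mv_c(S_i)^2\le(1+\epsilon)\,v_c(S_1+\dots+S_m)^2$$
*for all $c\in Q^*$ and all segments $S_i=\operatorname{conv}\{-y_i,y_i\}$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\limsup\kappa\le\varphi$. In each of them we can choose an order unit $\gamma$ and elements $z_i\in I(c)$, and scale $c$, so that
$$\gamma\ge\sum_i\pm y_i\ \text{ for all signs},\qquad\langle c,\gamma\rangle=1,\qquad\sum_i\langle z_i,y_i\rangle^2\ge1+\epsilon .$$
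Let $X$ be an ultraproduct of these spaces, normed by the units $\gamma$. The displayed relations hold in $X$ with $\gamma=\mathbf 1$. Inequalities in $X$ lift to the factors after adding vanishing multiples of the units, so $X$ satisfies $(\mathrm I_\varphi)$ and $(\mathrm{II}_\varphi)$. By Proposition 3.3 and Theorem 6.2, $X^{**}$ is a JBW-algebra.

We finish with the standard argument for matrices (see [16]). Averaging $(\sum\pm y_i)^2\le\mathbf 1$ over the signs gives $\sum y_i^2\le\mathbf 1$. If $\sum s_i^2=1$, then $\pm2s_iy_i\le s_i^2\mathbf 1+y_i^2$, and hence $\sum s_i\langle z_i,y_i\rangle\le1$. So $\sum\langle z_i,y_i\rangle^2\le1$, a contradiction. ∎
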